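# On the complexity of following the central path of linear programs by subspace extrapolation with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonnevend, Stoer and Zhao proposed to extrapolate the central path of a linear program by restricting the program to the subspace spanned by the first $k$ derivatives of the path. We determine the worst case complexity of a stronger method, in which the subspace also contains the points and derivatives of *all* earlier iterations and the predictor may be *any* point of it. It is assumed that the centers are exact, that each predictor lies in the usual convergence domain of Newton's method, and that no step is shorter than a fixed zero order step. For $m$ inequality constraints (repetitions counted) and $1\le k\le m$, the worst case number of steps needed to decrease the logarithm of the penalty parameter by one is then of the exact order $\min\{\sqrt m/\log(k+1),\ m/k\}$. Thus, in the worst case, memory gains only a constant factor until the number of stored vectors is proportional to $m$.

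A second example needs no condition on steplengths or neighbourhoods. From a given center it takes $\mathrm{const}\,\sqrt m/\log m$ iterations to halve the objective gap, even if each iteration solves the program exactly over a subspace generated by up to $m/2$ points and derivatives of the traversed path and then recenters at the objective value reached.

## 1. Introduction

We consider linear programs

$$(\mathscr P)\qquad \min\{c^Tx \mid A^Tx\le b,\ x\in\mathbb R^n\}=:\lambda^*$$

with $m$ inequalities, a repeated inequality being counted as often as it occurs. The slack vector is $s(x):=b-A^Tx$. Products $u\circ v$ and quotients $u/v$ of vectors are componentwise, $e:=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. All programs have strictly feasible points and bounded level sets. The central path is then given by the solutions of

$$c+A\mu=0,\qquad \mu\circ s(x)=re,\qquad \mu>0,\quad r>0. \tag{1.1}$$

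We use the parameter $t:=-\log r$ and write $x(t)$, $s(t)$, $\mu(t)$. Complexity is measured by the number of extrapolation steps needed to pass from $r=R$ to some $r\le\delta$.

Zero order methods need $O(\sqrt m\log(R/\delta))$ steps. Sonnevend, Stoer and Zhao [10], see also [14], estimated the number of steps of linear extrapolation by a curvature integral. They lowered the exponent $\frac12$ for several classes of programs and showed that in general it cannot be lowered below $\frac13$. They expected a further acceleration from nonpolynomial extrapolation, and in [10, Section 1] they made a concrete proposal: restrict $(\mathscr P)$ to the subspace generated by the first $k$ derivatives of the path, and use the central path of this smaller program as the predictor.

Such a predictor adapts to all the data of the program. It is also natural to let the subspace grow, as in Krylov methods, by keeping every vector computed so far. We ask how far these two devices can improve the estimates of [10].

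Let $N_k(R,\delta,\mathscr P)$ be the least number of steps attainable in this way. The rules are stated in Section 2: centers are exact, predictors lie in the Newton domain, and steps are at least as long as a fixed zero order step. Our main result (Theorem 2) is that, for large $m$, $1\le k\le m$ and $\log(R/\delta)=1$,

$$\max_{\mathscr P}N_k(R,\delta,\mathscr P)\asymp\min\Big\{\frac{\sqrt m}{\log(k+1)},\ \frac mk\Big\}. \tag{1.2}$$

The first term is attained without memory. The second merely says that the stored vectors eventually span the whole path. The substance of (1.2) is the lower bound. For example, for fixed $k$ the order $\sqrt m$ cannot be improved at all, although the dimension of the subspace grows to order $\sqrt m$.

The lower bound follows from an estimate for a single step (Theorem 1), which also holds in wide neighbourhoods of the path. On our example, as long as a small fraction of $m$ vectors is used, the steplength is limited by the logarithm of their *local density* along the path. Theorem 3 treats long intervals, and predictors that are merely feasible, at the price of a factor $\log m$.

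Let us compare this with earlier work. Power series predictors were analysed in [8], and optimization over three-dimensional subspaces was used in [6]. Todd and Ye [11] proved a lower bound of order $m^{1/3}$ for long-step primal–dual methods, whose iterates need not be central. Deza, Nematollahi and Terlaky [5] bent the central path by redundant constraints, and with this technique Mut and Terlaky [9] obtained the lower bound $m^{1/2-\varepsilon}$ for a predictor–corrector method. When $\log(R/\delta)$ is allowed to be exponentially large, exponentially many straight segments may be needed [1, 2, 7].

These lower bounds concern straight steps, and many turns of the path do not by themselves obstruct a subspace method. The redundant Klee–Minty cubes, for instance, have dimension $O(\log m)$, so that $O(\log m)$ vectors span the whole space. We use a different obstruction. Some coordinates of our path are doubly exponentially small before they become important, and a second block of variables prevents any feasible combination of the known vectors from amplifying them.

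Below, $C$ and $\kappa$ denote large and small positive constants, whose values may change. They and the $O$-terms are universal, except that in Proposition 1 and Theorem 2 they may depend on the tolerance $\theta$ of Section 2. The programs have real data.

## 2. Description of the extrapolation methods

Let $\mathcal Z$ be a finite multiset of real numbers, called *nodes*, and let $|\mathcal Z|$ be its size, counted with multiplicities $\nu(\tau)$. Consider the functionals

$$\Lambda F=\sum_{\tau}\sum_{i<\nu(\tau)}\lambda_{\tau i}F^{(i)}(\tau),\qquad \lambda_{\tau i}\in\mathbb R,\quad \sum_\tau\lambda_{\tau0}=1. \tag{2.1}$$

The points $\Lambda x$ form an affine space $E(\mathcal Z)$. It contains the Taylor predictors in every regular parametrization, the multistep and Hermite predictors, and of course all points obtained by solving auxiliary problems over it.

If $F$ is an affine function of $x$, we also write $F(t):=F(x(t))$. Then $F(\Lambda x)=\Lambda F$. A function *vanishes on $\mathcal Z$* if it has a zero of order at least $\nu(\tau)$ at each node $\tau$. The *density* of $\mathcal Z$ is the largest number of nodes, with multiplicity, in a closed interval of length $1/\sqrt m$.

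As in [10], the distance of a strictly feasible $x$ from $x(t)$ is measured by

$$\Delta(x,t):=\min\{\|\mu\circ s(x)/r-e\| \mid c+A\mu=0\}.$$

We fix $0<\theta<1$. Newton's method converges quadratically to $x(t)$ when $\Delta(x,t)\le\theta$, see [10, Section 2].

**Algorithm (order $k$, with memory).** Start at $t_0=-\log R$. Given $t_0<\dots<t_j$, let $\mathcal Z_j$ consist of these nodes, each with multiplicity $k+1$. Choose $t_{j+1}$ and a strictly feasible $\hat x\in E(\mathcal Z_j)$ such that

$$\Delta(\hat x,t_{j+1})\le\theta,\qquad t_{j+1}-t_j\ge\frac{\theta}{4\sqrt m}. \tag{2.2}$$

Compute $x(t_{j+1})$ and its first $k$ derivatives. Stop when $t_{j+1}\ge-\log\delta$.

We denote by $N_k(R,\delta,\mathscr P)$ the least number of steps over all admissible choices. The second condition in (2.2) only excludes steps shorter than those allowed by the trivial predictor $\hat x=x(t_j)$. The proposal of [10] is the special case in which only the node $t_j$ is used and $\hat x$ is taken from the central path of the restricted program.

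For the lower bounds a weaker notion of proximity suffices. We call $x$ *$\Gamma$-close* to $x(t)$ if $\Gamma^{-1}s(t)\le s(x)\le\Gamma s(t)$.

**Lemma 1.** *If $\Delta(x,t)\le\theta$, then $x$ is $\Gamma$-close to $x(t)$ with $\Gamma=1/(1-\theta)$.*

**Proof.** Let $\mu$ attain the minimum, and put $d:=\mu\circ s(x)/r-e$ and $q:=s(t)/s(x)$. The relation $(\mu-\mu(t))^T(s(t)-s(x))=0$ gives

$$\sum_i\frac{(q_i-1)^2}{q_i}=-d^T(q-e)\le\theta\|q-e\|.$$

Since $q_i\le1+\|q-e\|$, we get $\|q-e\|\le\theta/(1-\theta)$. Each term on the left is therefore at most $\theta^2/(1-\theta)$, which means $1-\theta\le q_i\le1/(1-\theta)$. □

## 3. Estimation of the number of iterations from above

Let $M(t)$ be the orthogonal projection onto the range of $\mathrm{diag}(s(t))^{-1}A^T$. By [10, Lemma 1], the vector $\sigma:=-s'/s$ equals $Me$, so that

$$\|\sigma\|^2=e^T\sigma\le m. \tag{3.1}$$

In particular $\|\log(s(t)/s(t_0))\|\le\sqrt m\,|t-t_0|$ for real $t,t_0$. Both the upper and the lower bounds use a complex version of this estimate. Put $\eta:=1/(4\sqrt m)$.

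**Lemma 2.** *The central path extends holomorphically to a neighbourhood of the strip $|\mathrm{Im}\,t|\le\eta$. For real $t_0$ and complex $t$ with $|t-t_0|\le\eta$,*

$$\|s(t)/s(t_0)-e\|\le2\sqrt m\,|t-t_0|\le\tfrac12. \tag{3.2}$$

**Proof.** With $M=M(t_0)$, put $s=s(t_0)\circ(e+Mv)$ and $\mu=\mu(t_0)\circ(e+(I-M)v)$, where $v\in\mathbb C^m$. The linear equations of the path then hold, and $\mu\circ s=re$ becomes

$$v=(\exp(t_0-t)-1)\,e-Mv\circ(I-M)v.$$

The first term has norm at most $1.2\sqrt m\,|t-t_0|\le0.3$. The second has norm at most $\|v\|^2/2$, and its derivative has norm at most $\|v\|$. The right hand side is therefore a contraction of the ball $\|v\|\le\frac12$, also for $t$ in a slightly larger disc.

The fixed point is holomorphic in $t$ and satisfies $\|v\|\le1.6\sqrt m\,|t-t_0|$. For real $t$ it gives positive $s$ and $\mu$, hence the central path. Extensions from different $t_0$ agree by the identity theorem. □

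The next proof uses the classical summation of a power series by conformal mapping. See [12] for the limits of analytic continuation along a strip.

**Proposition 1.** *For every program and every $k\ge1$,*

$$N_k(R,\delta,\mathscr P)\le\min\Big\{1+\frac{C\sqrt m\,\log(R/\delta)}{\log(k+1)},\ \ 2+\frac{n}{k+1}\Big\}. \tag{3.3}$$

*With suitable steplengths, both bounds are attained by taking $\hat x$ from the central path of the restricted program. The first bound needs no memory.*

**Proof.** Let $\phi_t(x):=c^Tx/r-\sum_i\log s_i(x)$ and $v:=s(x)/s(t)-e$. By (1.1),

$$\phi_t(x)-\phi_t(x(t))=\sum_i\big(v_i-\log(1+v_i)\big).$$

Each term is at least $\frac14\min(v_i^2,1)$, and it is at most $v_i^2$ if $|v_i|\le\frac12$. Suppose that an affine space contains a point with $\|v\|\le\theta/2$. Then the minimizer $\hat x$ of $\phi_t$ on that space has $\|\hat v\|\le\theta$, and so $\Delta(\hat x,t)\le\theta$. It thus suffices to exhibit such a point. By (3.1), $x(t_j)$ is one whenever $0\le t-t_j\le\theta/(3\sqrt m)$.

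For longer steps put

$$t(\zeta):=t_j-\frac{\log(1-\zeta)}{8\sqrt m},\qquad Y(\zeta):=\frac{s(t(\zeta))}{s(t_j)}-e,\qquad|\zeta|<1.$$

Here $|\mathrm{Im}\,t(\zeta)|<\eta$. Applying (3.1) between $t_j$ and $\mathrm{Re}\,t(\zeta)$, and then (3.2), we get $\|Y(\zeta)\|\le3|1-\zeta|^{-1/8}$. The means of this bound over the circles $|\zeta|=\text{const}<1$ are bounded. Hence all Taylor coefficients of $Y$ have norm at most $C$.

For real $\zeta$, the Taylor polynomial of degree $k$ of $x(t(\zeta))$ lies in $x(t_j)+\mathrm{span}\{x'(t_j),\dots,x^{(k)}(t_j)\}$. For $0\le\zeta\le1-k^{-1/2}$ its error relative to $s(t(\zeta))$ satisfies

$$\|v\|\le C(1-\zeta)^{-9/8}\zeta^{k+1}\le Ck^{9/16}\exp(-\sqrt k).$$

This is at most $\theta/2$ for $k\ge k_0(\theta)$. All steps up to $\log k/(16\sqrt m)$ then satisfy the first condition in (2.2). Together with the zero order step for bounded $k$, this proves the first bound.

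For the second bound, consider the path modulo the current space $E(\mathcal Z_j)$, and let $d$ be the dimension of its linear span in the quotient. If $d>0$, its $d$ coordinates are linearly independent analytic functions, so their Wronskian has only isolated zeros. Choose $t_{j+1}$ outside these zeros, with $\sqrt m\,(t_{j+1}-t_j)\in[\theta/4,\theta/3]$. Then $d$ decreases by $\min(d,k+1)$. After at most $\lceil n/(k+1)\rceil$ steps the space contains the whole path, and one more step suffices. □

## 4. Construction of two auxiliary programs

From now on $m$ is sufficiently large. Our examples are direct sums of two programs with $m$ constraints in total. The central path of such a sum is the pair of the two central paths, and Lemma 2 applies to it.

### A chain of squarings

The first program alternates reflections with hyperbolic rotations. It is a hyperbolic relative of the polyhedral approximation of the disc by Ben-Tal and Nemirovski [3], and its inequalities resemble those of [1]. Its coordinates become visible one after another, like those of the chain functions used for oracle lower bounds, see e.g. [4].

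Let

$$W:=\lfloor m/4\rfloor,\qquad L:=\lfloor W/2\rfloor,\qquad W_i:=W-i,\qquad\sinh\gamma_i:=W_{i+1}^{-1/2}.$$

Note that $W_i\ge m/9$ for $i\le L$. The variables are $\beta_0,z_0,\dots,z_{L-1}$. Define affine functions by

$$\alpha_0:=1,\qquad\alpha_{i+1}:=\exp(-\gamma_i)(\alpha_i+\beta_i-z_i),\qquad\beta_{i+1}:=\exp(\gamma_i)z_i.$$

The program is

$$(\mathscr C)\qquad\min\{W\beta_0\mid z_i\le\alpha_i,\ z_i\le\beta_i\ (0\le i<L);\ \ \alpha_L\ge0,\ \beta_L\ge0\ \text{ each } W_L\text{ times}\}.$$

It has $2W$ constraints and optimal value $0$. By backward induction, all $\alpha_i,\beta_i,z_i$ are nonnegative combinations of slacks.

Its central path can be written down. The identity

$$\alpha_i\beta_i=(\alpha_i-z_i)(\beta_i-z_i)+\alpha_{i+1}\beta_{i+1}$$

shows that the $L$ products $(\alpha_i-z_i)(\beta_i-z_i)$ and $W_L$ copies of $\alpha_L\beta_L/W_L$ have the sum $\beta_0$. For fixed $\beta_0$, the barrier is therefore minimal when these $W$ numbers are equal. This is achieved by successive choices of $z_i\in(0,\min(\alpha_i,\beta_i))$. The minimal value is $-W\log\beta_0+\text{const}$. Thus, on the path,

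$$\beta_0=r,\qquad(\alpha_i-z_i)(\beta_i-z_i)=\rho^2,\qquad\alpha_i\beta_i=W_i\rho^2,\qquad\text{where }\rho:=\sqrt{r/W}. \tag{4.1}$$

The coordinates of interest are $F_i:=(\alpha_i-\beta_i)/2$.

**Lemma 3.** *There are numbers $0<T_0<\dots<T_{L-1}$ with $F_j(T_j)=\rho(T_j)$, and a universal constant $d_0$, such that the following hold.*

*(a) $\sqrt m\,T_0\le6$ and $1\le\sqrt m\,(T_{j+1}-T_j)\le30$. In particular $T_{L-1}\ge\sqrt m/9$.*

*(b) If $t\ge0$, $d:=\sqrt m\,(T_j-t)\ge d_0$, and $t'$ is complex with $|t'-t|\le\eta$, then*

$$|F_j(t')|\le\rho(T_j)\exp(-2^{d/60}-d).$$

*(c) If $\hat x$ is $\Gamma$-close to $x(t)$ and $t\ge T_j+15\Gamma/\sqrt m$, then $F_j(\hat x)\ge\rho(T_j)/(2\Gamma)$.*

*(d) If $\hat x$ is feasible and $F_j(\hat x)\le\rho(T_j)$, then*

$$\beta_0(\hat x)\ge\exp(-T_j)\Big(1-C\,\frac{\log m+T_j}{\sqrt m}\Big).$$

**Proof.** Put $P_i:=(\alpha_i+\beta_i)/2$ and $g_i:=P_i-z_i$. The two slacks of stage $i$ are $g_i\pm F_i$, and

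$$F_{i+1}=g_i\cosh\gamma_i-P_i\sinh\gamma_i.$$

On the path, (4.1) gives $g_i^2=F_i^2+\rho^2$ and $P_i^2=F_i^2+W_i\rho^2$. Hence

$$F_{i+1}=F_i^2/D_i,\qquad D_i:=g_i\cosh\gamma_i+P_i\sinh\gamma_i. \tag{4.2}$$

With $f_i:=F_i/\rho$ we have $D_i\ge\rho\,(\sqrt{1+f_i^2}+1)$, so that

$$f_{i+1}\le\sqrt{1+f_i^2}-1. \tag{4.3}$$

The quotient in (4.2) increases with $F_i\ge0$ and decreases with $\rho$. Since $F_0=(1-r)/2$, all $F_j$ increase for $t\ge0$, and $f_j$ increases from $0$ to $\infty$. Define $T_j$ by $f_j(T_j)=1$. By (4.3) the $T_j$ increase, and

$$f_{j-i}(t)\ge1+i/2\qquad\text{for }t\ge T_j,\quad0\le i\le j. \tag{4.4}$$

Write $\alpha_i=\rho\sqrt{W_i}\exp(y_i)$ and $\beta_i=\rho\sqrt{W_i}\exp(-y_i)$. Then $y_0=t/2$ and $f_i=\sqrt{W_i}\sinh y_i$. The definitions of $\alpha_{i+1}$ and $\beta_{i+1}$ give

$$\sqrt{W_{i+1}}\cosh(y_{i+1}+\gamma_i)=\sqrt{W_i}\cosh y_i,\qquad\sqrt{W_{i+1}}\sinh(y_{i+1}+\gamma_i)=\sqrt{1+f_i^2}. \tag{4.5}$$

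Differentiating the first relation, we find $y_j'=\frac12\prod_{i<j}f_i/\sqrt{1+f_i^2}$. For $t\ge T_j$, (4.4) yields

$$\tfrac12\ge y_j'\ge\tfrac12\exp\Big(-2\sum_{i\ge3}i^{-2}\Big)\ge\tfrac15,\qquad\text{and hence}\qquad f_j(t)\ge\frac{\sqrt m\,(t-T_j)}{15}. \tag{4.6}$$

(a) The bound on $T_0$ follows from $\sinh(T_0/2)=W^{-1/2}$. At $t=T_{j+1}$ we have $y_{j+1}=\gamma_j$, so (4.5) gives $y_j\le2\gamma_j\le6/\sqrt m$. By (4.6), $T_{j+1}-T_j\le30/\sqrt m$. On the other hand, $f_j$ grows from $1$ to at least $\frac32$ on $[T_j,T_{j+1}]$. As long as $f_j\le\frac32$ we have $f_j'=\sqrt{W_j+f_j^2}\;y_j'\le\sqrt m/2$. This gives the lower bound.

(b) Let $i$ be the least index with $t\le T_i$. By (a), $j-i\ge d/30-1$, which is at least $3$ if $d_0\ge120$. Two applications of (4.3) give $f_{i+2}(t)\le0.09$.

By (3.2), each slack changes between $t$ and $t'$ by at most half of its value at $t$. Therefore

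$$|F_{i+2}(t')|\le F_{i+2}(t)+\tfrac12g_{i+2}(t)\le0.6\,\rho(t)\le\exp(-\tfrac12)\rho(t).$$

Each $D_l$ is a nonnegative combination of slacks, so $|D_l(t')|\ge D_l(t)/2\ge\rho(t)$. The identity (4.2) persists at $t'$, and iterating it gives

$$|F_j(t')|\le\rho(t)\exp(-2^{j-i-3})\le\rho(T_j)\exp(d-2^{d/30-4}).$$

This implies (b) if $d_0$ is large.

(c) By (4.6), $f_j(t)\ge\Gamma$. The slacks $s_\pm:=g_j(t)\pm F_j(t)$ satisfy $s_+s_-=\rho^2$ and $s_+\ge2F_j(t)\ge2\Gamma\rho$. Hence $s_-\le s_+/(4\Gamma^2)$, and

$$2F_j(\hat x)\ge\frac{s_+}{\Gamma}-\Gamma s_-\ge\frac{3s_+}{4\Gamma}\ge\frac{3F_j(t)}{2\Gamma}\ge\frac{3\rho(T_j)}{2\Gamma}.$$

(d) Let $G:=\exp(\gamma_0+\dots+\gamma_{j-1})$. Every feasible point satisfies $\alpha_j\ge1/G$ and $\beta_j\le G\beta_0$, so

$$\beta_0\ge G^{-2}(1-2GF_j). \tag{4.7}$$

We estimate $G$ from the central point at $T_j$. There $\beta_i-z_i\le\rho/(2f_i)$ and $\alpha_i\ge\rho\sqrt m/3$. By (4.4),

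$$G\alpha_j=\prod_{i<j}\Big(1+\frac{\beta_i-z_i}{\alpha_i}\Big)\le\exp\frac{3\log m}{\sqrt m}.$$

In particular $G\rho(T_j)\le6/\sqrt m$. Moreover $\alpha_j^2\ge W_j\rho^2=\exp(-T_j)(1-j/W)$, and $j\le\sqrt m\,T_j$ by (a). Inserting these estimates in (4.7) proves (d). □

### A program whose coordinates interpolate

The smallness of $F_j$ is not yet an obstruction, since the coefficients in (2.1) may be huge. The second program will show that a functional giving a *feasible* point cannot amplify $F_j$ very much.

Given an integer $p\ge2$, put

$$\ell:=\min\{\lceil100p\sqrt m\,\rceil,\ \lfloor m/5000\rfloor\},\qquad J:=m-2W-\ell,\qquad h:=30\ell^2/J.$$

Then $m/4\le J\le m$, $\ell\ge\sqrt m$, and

$$\max\{30,\ \ell/\sqrt m\}\le h\le\ell/40,\qquad h=O(p^2).$$

The program has variables $\xi_1,\dots,\xi_\ell$, one of which is eliminated by the equation:

$$(\mathscr S_p)\qquad\min\Big\{\frac1h\sum_l l^2\xi_l\ \Big|\ \xi\ge0,\ \ \sum_l\xi_l=1,\ \ \bar s:=30\ell+\sum_l l\xi_l\ge0\ \ (J\text{ times})\Big\}.$$

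The last constraint is redundant and serves, as in [5], to steer the path. The sum $\mathscr C\oplus\mathscr S_p$ has exactly $m$ inequalities.

The centrality conditions say that $hr/\xi_l$ is a monic quadratic polynomial in $l$:

$$\xi_l=\frac{hr}{(l-u)^2+H^2},\qquad u=\frac{hrJ}{2\bar s}=\frac{15\ell^2r}{\bar s}. \tag{4.8}$$

We shall see that $H^2>0$ for $0\le t\le1$. With $H>0$ and $\omega:=u+\mathrm iH$ we then have

$$\xi_l=\frac{hr}{H}\,\mathrm{Im}\frac1{l-\omega}. \tag{4.9}$$

Linear combinations of the coordinates thus come from rational functions with poles at the integers.

**Lemma 4.** *For $0\le t\le1$,*

$$\ell/6\le u\le\ell/2,\qquad h/6\le H\le5h,\qquad\ell/12\le-u'\le\ell. \tag{4.10}$$

*With $\eta':=\kappa/(h\sqrt m)$, the functions $H$ and $\omega$ are holomorphic near the closed $\eta'$-neighbourhood of $[0,1]$. On this neighbourhood,*

$$|H|\le6h,\qquad|\omega'|\le Ch\sqrt m,\qquad|\omega(t)-\omega(\tilde t)|\ge\frac{\ell}{24}|t-\tilde t|. \tag{4.11}$$

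*Also $|\omega(t)-\omega(t^\circ)|\le h/12$ if $t^\circ\in[0,1]$ and $|t-t^\circ|\le\eta'$.*

**Proof.** The bounds on $u$ follow from $30\ell\le\bar s\le31\ell$. Taking $l$ nearest to $u$ and using $\xi_l\le1$, we get $H^2\ge hr-\frac14\ge1$. Next,

$$\frac1{hr}=\sum_l\frac1{(l-u)^2+H^2}\le\frac1{H^2}+\frac\pi H\le\frac5H,$$

so $H\le5h\le\ell/8$. At least $H$ indices satisfy $|l-u|\le H$. The same sum is therefore at least $1/(2H)$, which gives $H\ge h/6$.

Let $\sigma_l$ and $\bar\sigma$ be the components of $\sigma$ belonging to $\xi_l$ and $\bar s$. Apply (3.1) and (1.1) to $\mathscr S_p$ alone. Since $\sum_l\xi_l\sigma_l=0$,

$$\|\sigma\|^2=e^T\sigma=\frac1{hr}\sum_l l^2\xi_l\sigma_l=\sum_l\frac{l^2-u^2}{(l-u)^2+H^2}\,\sigma_l.$$

The Cauchy–Schwarz inequality and $l+u\le\frac32\ell$ give

$$J\bar\sigma^2\le\|\sigma\|^2\le\frac{9\ell^2}{4}\sum_l\frac1{(l-u)^2+H^2}=\frac{9\ell^2}{4hr}\le\frac J4.$$

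Thus $|\bar\sigma|\le\frac12$. As $-u'=u(1-\bar\sigma)$, (4.10) follows.

Now let $t^\circ\in[0,1]$ and $\epsilon:=\sqrt m\,|t-t^\circ|\le\frac14$. By (3.2), the relative change from $t^\circ$ to $t$ is $O(\epsilon)$ for $\xi_l$. For $\bar s$, which occurs $J$ times, it is $O(\epsilon/\sqrt m)$. Hence $u$ changes by $O(\epsilon\ell/\sqrt m)=O(\epsilon h)$. Taking $l$ nearest to $u(t^\circ)$, we see that $H^2=hr/\xi_l-(l-u)^2$ changes by $O(\epsilon h^2)$.

For $\epsilon$ below a universal constant, $H$ and $\omega$ are therefore holomorphic, with $|H|\le6h$ and $|\omega(t)-\omega(t^\circ)|\le h/12$. On discs of half this radius, Cauchy's estimates give $|\omega'|\le Ch\sqrt m$ and $|\omega''|\le Chm$. For small $\kappa$ it follows that $-\mathrm{Re}\,\omega'\ge\ell/24$ on the $\eta'$-neighbourhood of $[0,1]$. This set is convex, so integration along segments gives the last inequality in (4.11). □

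The next lemma is the reason why memory does not help. Its bound depends on the density of the nodes, but neither on their number nor on $m$.

**Lemma 5.** *Let $t_*\le1$, and let $\mathcal Z\subset[0,t_*]$ have density at most $p$ and size at most $10^{-5}m$. Let $F$ be holomorphic near the strip $|\mathrm{Im}\,t|\le\eta$ and real on the real axis. Suppose that*

$$|F(t')|\le\exp(-\sqrt m\,(t_*-t))\qquad\text{for }0\le t\le t_*,\quad|t'-t|\le\eta.$$

*Then there are real $w_l$ with $|w_l|\le\exp(Cp^4)$ such that $F-\sum_l w_l\xi_l$ vanishes on $\mathcal Z$.*

**Proof.** We use Hermite's contour formula for rational interpolation with prescribed poles, see [13]. Put $B:=205h$ and $u_*:=u(t_*)$.

*Step 1: a pole near each zero.* List the points $\omega(\tau)$ and $\overline{\omega(\tau)}$, $\tau\in\mathcal Z$, with multiplicity, as $a_1,\dots,a_{2|\mathcal Z|}$. We claim that there are distinct even integers $l_i\in[1,\ell]$ with $|l_i-a_i|\le B$.

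If $\ell=\lceil100p\sqrt m\rceil$, divide $[0,1]$ into $\lceil\sqrt m\rceil$ equal intervals. Each contains at most $p$ nodes. By (4.10), its image under $u$ has length greater than $4p$ and at most $h$. The interior of the image therefore contains the $2p$ even integers required, and these interiors are disjoint. If $\ell=\lfloor m/5000\rfloor$, then $\ell\le200h$ and $2|\mathcal Z|\le\lfloor\ell/2\rfloor$, so any choice of distinct even integers will do.

Define

$$\Psi(\zeta):=\prod_i\frac{\zeta-a_i}{\zeta-l_i},\qquad V(v):=\sum_{i:\,|v-l_i|>2B}\frac{\mathrm{Re}(l_i-a_i)}{v-l_i}\quad(v\in\mathbb R).$$

Let $|\mathrm{Im}\,\zeta|\le B$ and $v=\mathrm{Re}\,\zeta$. If $|v-l_i|>2B$, the logarithm of the modulus of the $i$th factor differs from the $i$th term of $V(v)$ by $O(B^2/(v-l_i)^2)$. These errors sum to $O(B)$. At most $4B+1$ other factors remain.

At an integer, each remaining factor has modulus at most $3B$, if we omit a vanishing denominator. Let $U$ be the closed $\eta'$-neighbourhood of $[0,t_*]$. For $t\in\partial U$, Lemma 4 gives $h/12\le\mathrm{Im}\,\omega(t)\le6h$ and $|\omega(t)-a_i|\ge\kappa/h$. So at $\omega(t)$ each remaining factor has modulus at least $\kappa/B^2$.

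Write $\Psi_l$ for the residue of $\Psi$ at the integer $l$ if $l$ is a pole, and for its value otherwise. We have shown that

$$|\Psi_l|\le\exp(V(l)+CB^2),\qquad|\Psi(\omega(t))|\ge\exp(V(\mathrm{Re}\,\omega(t))-CB^2)\quad(t\in\partial U). \tag{4.12}$$

*Step 2: removal of the growth of $V$.* There is a positive integer $K=O(B)$ such that

$$|V(v)-V(u_*)|\le K\log(2+|v-u_*|)\qquad\text{for all real }v. \tag{4.13}$$

Indeed, put $q:=|v-u_*|$. An index with $|l_i-u_*|>2q+4B$ occurs in both sums, and its two terms differ by at most $2Bq/(l_i-u_*)^2$. These differences sum to $O(B)$. The other indices contribute $O(B\log(2+q))$ to each sum, because the $l_i$ are distinct integers.

If $K\le\ell/4$, let $\Omega$ be the monic polynomial whose zeros are the first $K$ odd integers above $u_*$. They lie in $[1,\ell]$. If $K>\ell/4$, let $\Omega:=1$.

In either case, at an integer $l\in[1,\ell]$ the product of the nonvanishing factors of $\Omega$ has modulus at least $\exp(-CB^2)(2+|l-u_*|)^K$. For $|l-u_*|<4K+2$ this holds because the modulus is at least $1$. Otherwise $\Omega$ has $K$ factors, each of modulus at least $(2+|l-u_*|)/2$. In the other direction,

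$$|\Omega(\zeta)|\le\exp(CB^2)(2+|\mathrm{Re}\,\zeta-u_*|)^K\qquad\text{for }|\mathrm{Im}\,\zeta|\le B.$$

Put $\Phi:=\exp(-V(u_*))\,\Psi/\Omega$. All poles of $\Phi$ are simple and belong to $\{1,\dots,\ell\}$. For $t\in\partial U$, let $t^\circ$ be the nearest point of $[0,t_*]$ and $d(t):=\sqrt m\,(t_*-t^\circ)$. By Lemma 4, $|\mathrm{Re}\,\omega(t)-u_*|\le h(1+d(t))$. Thus (4.12) and (4.13) give

$$|\mathrm{Res}_l\,\Phi|\le\exp(CB^2),\qquad|\Phi(\omega(t))|^{-1}\le\exp(CB^2)(2+d(t))^{2K}\quad(t\in\partial U). \tag{4.14}$$

*Step 3: interpolation.* Let $g:=\mathrm iFH/(hr)$, so that $|g|\le C|F|$ on $U$. By Lemma 4, $\omega$ maps $U$ conformally into the upper half plane. Let $\Pi$ be the sum of the principal parts of $g(\omega^{-1}(\zeta))/\Phi(\zeta)$ at the points $\omega(\tau)$.

The rational function $\Phi\Pi$ interpolates $g(\omega^{-1}(\zeta))$ at the points $\omega(\tau)$ and vanishes at their conjugates, in both cases with multiplicity $\nu(\tau)$. It also vanishes at infinity. Hence $\Phi\Pi=\sum_l\tilde w_l/(l-\zeta)$, where

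$$\tilde w_l=-\Pi(l)\,\mathrm{Res}_l\,\Phi=-\frac{\mathrm{Res}_l\,\Phi}{2\pi\mathrm i}\oint_{\partial U}\frac{g(t)\,\omega'(t)\,dt}{\Phi(\omega(t))\,(l-\omega(t))}.$$

We have $|l-\omega(t)|\ge h/12$. The part of $\partial U$ on which $i\le d(t)\le i+1$ has length $O(1/\sqrt m)$. By (4.11), (4.14) and the hypothesis on $F$,

$$|\tilde w_l|\le\exp(CB^2)\sum_{i\ge0}(3+i)^{2K}\exp(-i)=\exp(O(B^2))=\exp(O(p^4)).$$

Finally put $w_l:=2\,\mathrm{Re}\,\tilde w_l$. The function with the conjugate coefficients $\overline{\tilde w_l}$ vanishes at the points $\omega(\tau)$, with multiplicity. Therefore $\sum_l w_l/(l-\omega(t))-g(t)$ vanishes on $\mathcal Z$. Taking imaginary parts for real $t$ and using (4.9) completes the proof. □

## 5. Estimation of the number of iterations from below

We first bound a single step.

**Theorem 1.** *Let $m$ be sufficiently large and $2\le p\le m$. The program $\mathscr C\oplus\mathscr S_p$, which has $m$ inequalities, has the following property. Let $t_*\le1$, and let $\mathcal Z\subset[0,t_*]$ have density at most $p$ and size at most $10^{-5}m$. If $E(\mathcal Z)$ contains a point that is $\Gamma$-close to $x(t)$, where $1\le\Gamma\le\sqrt m$, then*

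$$t-t_*\le C\,\frac{\log p+\Gamma}{\sqrt m}. \tag{5.1}$$

**Proof.** Let $C_1$ be a large universal constant. By Lemma 3(a) there is a $j<L$ such that $D:=\sqrt m\,(T_j-t_*)$ satisfies

$$C_1\log p+2\Gamma\le D\le C_1\log p+2\Gamma+30. \tag{5.2}$$

By Lemma 3(b), the function $F_j$ divided by $\rho(T_j)\exp(-2^{D/60}-D)$ satisfies the hypothesis of Lemma 5. If $C_1$ is large enough, we obtain real $w_l$ such that $F_j-\sum_l w_l\xi_l$ vanishes on $\mathcal Z$ and

$$|w_l|\le\rho(T_j)\exp(Cp^4-2^{D/60}-D)\le\rho(T_j)\exp(-D).$$

Let $\hat x=\Lambda x\in E(\mathcal Z)$ be feasible. Its coordinates $\hat\xi_l=\Lambda\xi_l$ are nonnegative and sum to $1$. Hence

$$|F_j(\hat x)|=\Big|\sum_l w_l\hat\xi_l\Big|\le\rho(T_j)\exp(-D)<\frac{\rho(T_j)}{2\Gamma}. \tag{5.3}$$

By Lemma 3(c), $\hat x$ can be $\Gamma$-close to $x(t)$ only if $t<T_j+15\Gamma/\sqrt m$. With (5.2) this gives (5.1). □

We can now state the main conclusion.

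**Theorem 2.** *Fix $0<\theta<1$. For all sufficiently large $m$, all $1\le k\le m$ and $\log(R/\delta)=1$, the least number of steps of the Algorithm of Section 2 satisfies*

$$\kappa\min\Big\{\frac{\sqrt m}{\log(k+1)},\frac mk\Big\}\le\max_{\mathscr P}N_k(R,\delta,\mathscr P)\le C\min\Big\{\frac{\sqrt m}{\log(k+1)},\frac mk\Big\}.$$

*The maximum is over all programs with $m$ inequalities, and $\kappa$ and $C$ depend only on $\theta$.*

**Proof.** The upper bound follows from Proposition 1 and $n\le m$. For the lower bound we may assume $R=1$, by scaling the objective. Take $\mathscr C\oplus\mathscr S_p$ with

$$p:=\min\{m,\ \lceil(1+4/\theta)(k+1)\rceil\}.$$

Consider a run $0=t_0<\dots<t_{N-1}<1\le t_N$. If $N(k+1)>10^{-5}m$, then $N\ge\kappa m/k$.

Otherwise each $\mathcal Z_j$, $j<N$, has size at most $10^{-5}m$. By the second condition in (2.2) it has density at most $p$. Lemma 1 and Theorem 1 give $t_{j+1}-t_j\le C\log(k+1)/\sqrt m$. Summing over $j$ yields $N\ge\kappa\sqrt m/\log(k+1)$. □

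The lower bound also applies to primal–dual methods whose primal predictor lies in $E(\mathcal Z_j)$, because the primal–dual criterion (2.10) of [10], with tolerance $\theta$, implies $\Delta\le\theta$. Nor does it help to choose between a primal and a dual step in each iteration, as in Algorithms 2 and 3 of [10]. The direct sum of our example and its dual has $2m$ inequalities, and both its primal and its dual path contain the path studied above.

Finally we remove the conditions on the density and on the neighbourhood, and admit long intervals. For this purpose $\mathscr S_p$ is replaced by a simplex problem with a negligible objective:

$$(\mathscr S)\qquad\min\Big\{\varepsilon\sum_l l\xi_l\ \Big|\ \sum_l\xi_l=1,\ \ \xi_l\ge0\ \ (0\le l<m-2W)\Big\},\qquad\varepsilon:=\exp(-m).$$

**Theorem 3.** *Let $m$ be sufficiently large. The program $\mathscr C\oplus\mathscr S$, which has $m$ inequalities, has the following properties for every $t_*\le\sqrt m/10$ and every $\mathcal Z\subset[0,t_*]$ with $|\mathcal Z|\le m/2$.*

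*(a) If $E(\mathcal Z)$ contains a point that is $\Gamma$-close to $x(t)$, where $1\le\Gamma\le\sqrt m$, then $t-t_*\le C(\log m+\Gamma)/\sqrt m$.*

*(b) Every feasible $\hat x\in E(\mathcal Z)$ satisfies*

$$c^T\hat x-\lambda^*\ge\Big(1-C\,\frac{\log m+t_*}{\sqrt m}\Big)\big(c^Tx(t_*)-\lambda^*\big).$$

**Proof.** The central path of $\mathscr S$ is $\xi_l=r/(v+\varepsilon l)$, where $v>0$ is determined by

$$t=\log\sum_l(v+\varepsilon l)^{-1}.$$

Since $1/m\le\xi_0\le1$, we have $\exp(-\sqrt m)\le v\le m$ for $0\le t\le t_*$. The displayed function of $v$ is holomorphic for $\mathrm{Re}\,v>0$. On the disc $|v'-v|\le\eta v/2$, each term of the sum has relative change at most $\eta/(2-\eta)$. Hence this disc is mapped into $|t'-t|\le\eta$.

Choose $j$ and $D$ as in (5.2), with $p=m$, taking $\Gamma=1$ for (b). This is possible because $T_{L-1}\ge\sqrt m/9$. Put $\Omega(v):=\prod_{l<|\mathcal Z|}(v+\varepsilon l)$. Let $Q$ be the polynomial of degree less than $|\mathcal Z|$ which interpolates $\Omega F_j/r$, as a function of $v$, at the nodes $v(\tau)$, with multiplicity. By partial fractions, $F_j-\sum_{l<|\mathcal Z|}w_l\xi_l$ vanishes on $\mathcal Z$, where

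$$w_l=Q(-\varepsilon l)/\Omega'(-\varepsilon l).$$

The denominator has modulus at least $\varepsilon^m$. The coefficients of $Q$ in Newton's form are divided differences at real nodes. The one of order $i$ is bounded by the maximum of $|(\Omega F_j/r)^{(i)}|/i!$ between the nodes. Cauchy's estimate on the above discs and Lemma 3(b) therefore give

$$|w_l|\le\rho(T_j)\exp(Cm^2-2^{D/60}-D)\le\rho(T_j)\exp(-D).$$

So (5.3) holds for every feasible $\hat x\in E(\mathcal Z)$, and (a) follows from Lemma 3(c).

For (b), Lemma 3(d) and (5.2) give

$$\beta_0(\hat x)\ge\exp(-t_*)\Big(1-C\,\frac{\log m+t_*}{\sqrt m}\Big).$$

The objective gap of $\hat x$ is at least $W\beta_0(\hat x)$. That of $x(t_*)$ lies between $W\exp(-t_*)$ and $W\exp(-t_*)+m\varepsilon\le(1+1/m)W\exp(-t_*)$. This proves (b). □

**Corollary.** *Consider a method which starts on $\mathscr C\oplus\mathscr S$ at the center with $R=1$, and takes each predictor from a space $E(\mathcal Z)$ with at most $m/2$ nodes on the part of the path already traversed. No lower bound on the steplengths is assumed.*

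*(a) If each predictor is $\Gamma$-close to the next center, for a fixed $\Gamma$, and $1\le\log(R/\delta)\le\sqrt m/10$, then at least $\mathrm{const}(\Gamma)\,\sqrt m\,\log(R/\delta)/\log m$ steps are needed.*

*(b) If each predictor is feasible, for instance an optimal solution of the restricted program, and the next center has an objective value no smaller than that of the predictor, then at least $\kappa\sqrt m/\log m$ steps are needed to halve the objective gap.* □

For $m^a\le k\le m/2-1$ with fixed $a>0$, part (a) matches the first bound of Proposition 1 for the method without memory, including the factor $\log(R/\delta)$ in the stated range. Part (a) also shows that if the second condition in (2.2) is dropped, the lower bound of Theorem 2 remains true with $\log m$ in place of $\log(k+1)$. For small $k$ we do not know whether this logarithmic loss can be avoided, either for very short steps or for long intervals.

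All our lower bounds concern linear combinations of exact central points and their derivatives. They make no assertion about directions computed away from the path, or about predictors which apply a different nonlinear formula to each coordinate.
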